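\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Event}{\mathcal{E}}
\newcommand{\Split}{\textsf{Split}}
\newcommand{\Peel}{\textsf{Peel}}
\newcommand{\Draw}{\textsf{Draw}}

\begin{document}

\title{Fair Near Neighbor: The More the Merrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fair near neighbor data-structure stores $n$ points, and answers a query $q$ with a uniformly random point within distance $r$ of $q$, independently of its earlier answers. Let $t$ and $m$ be the number of points within distance $r$ and $cr$ of $q$. In Euclidean space, the known solution based on locality sensitive hashing has space about $n^{1+1/c^2}$ and query time about $n^{1/c^2}+m/t$.

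For every $c>1$ and $u\ge0$, we give an exactly uniform sampler with space about $n^{1+u}$ and expected query time about $n^{\lambda}+m/t$. For $t=1$, the exponent $\lambda$ is that of optimal data-dependent hashing. It decreases as $t$ grows, and is zero once $t\geq n^{1-(1-1/c^2)^2(1+u)}$. For $u\ge 1/(2c^2-1)$, the term $n^\lambda$ is what data-dependent hashing needs to search only $n/t$ points when it is given all $n^{1+u}$ space. In this range, improving the first term would beat the optimal hashing trade-off for approximate search, and improving the second would refute the Orthogonal Vectors Hypothesis.
\end{abstract}

\section{Introduction}

When a query has many acceptable answers, the data-structure decides which one is seen. If the items are job candidates or articles to recommend, then a systematic preference in this decision is passed on to every algorithm built on top of it. A uniformly random answer, drawn afresh for each query, has no such preference. The challenge is to draw it without listing all the acceptable answers.

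We consider this question for near neighbor search. The input is a set $P\subseteq\mathbb{R}^d$ of $n$ points and a radius $r$, and the acceptable answers to $q$ are the points of $N(q,r)=\{x\in P : \|x-q\|\le r\}$. Locality sensitive hashing (LSH) solves the $c$-approximate near neighbor (ANN) problem with space $n^{1+1/c^2+o(1)}$ and query time $n^{1/c^2+o(1)}$ \cite{IM98,AI08}. (A factor of $d$ is omitted from time and space bounds throughout.) Data-dependent hashing is faster \cite{AR15}. With space $n^{1+u+o(1)}$, Andoni, Laarhoven, Razenshteyn and Waingarten \cite{ALRW17} get query time $n^{\rho(u)+o(1)}$, where
\begin{equation}\label{eq:rho}
 \rho(u)=\Bigl(\sqrt{1-\gamma^2}-\gamma\sqrt u\Bigr)_+^2,
 \qquad \gamma=1-1/c^2,
\end{equation}
and $x_+=\max(x,0)$. They also prove that this trade-off is optimal in a model of hashing-based data-structures. None of these data-structures is fair.

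\paragraph{What is known about fair search.}
Put $t=|N(q,r)|$ and $m=|N(q,cr)|$, and let $Q$ be the query time of LSH. Har-Peled and Mahabadi \cite{HM19} sample almost uniformly from $N(q,r)$ in time $\widetilde O(Q\cdot m/t)$. They also sample in time $\widetilde O(Q)$ from some set lying between $N(q,r)$ and $N(q,cr)$. Aum\"uller, Pagh and Silvestri \cite{APS20} sample uniformly from $N(q,r)$ in expected time $\widetilde O(Q+m/t)$, and give a near-linear space variant based on data-independent filters; see also the joint journal version \cite{AHM22}. To our knowledge these are the best bounds for the problem.

Andoni, Haris, Kelman and Onak \cite{AHKO26} recently used this sampler to answer adaptive queries. They also showed how to sample from a ball of some radius in $[r,cr]$, with no dependence on $m/t$, using space $\widetilde O(n^{1+\delta})$ and time $\widetilde O(n^\delta)$ for $\delta=\Theta(\log\log c/\log c)$.

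\subsection{Results}

For $\tau\in[0,1]$, define
\begin{equation}\label{eq:lambda}
 \lambda_1(\tau)=\Bigl(\sqrt{(1-\gamma^2)(1-\tau)}-\gamma\sqrt{u+\tau}\Bigr)_+^2,
 \qquad
 \lambda(\tau)=\max\bigl\{\lambda_1(\tau),\ \rho(u)-\tau\bigr\}.
\end{equation}
Thus $n^{\lambda_1(\tau)}$ is the query time that \eqref{eq:rho} gives for $n^{1-\tau}$ points stored in space $n^{1+u}$. The following hold for all constants $c>1$ and $u\ge0$.

\begin{enumerate}[label=(\Roman*)]
\item \textbf{Exact neighborhood.} Our main result is an exactly uniform sampler for $N(q,r)$, with independent answers, space $n^{1+u+o(1)}$, and expected query time
\[
 n^{o(1)}\Bigl(n^{\lambda(\tau)}+\frac mt\Bigr),\qquad\text{where } t=n^\tau .
\]
The value of $t$ need not be known. With near-linear space the query time is $n^{o(1)}\bigl(n^{(2c^2-1)/c^4}+m\bigr)/t$. See Theorem~\ref{thm:main}.

\item \textbf{Approximate neighborhood.} In the same space, one can sample uniformly from a set between $N(q,r)$ and $N(q,cr)$ in expected time $n^{\rho(u)+o(1)}$; see Lemma~\ref{lem:approx}. If the set has to be a ball, then space $n^{1+o(1)}$ and time $n^{3/(4\ln c)+o(1)}$ suffice; see Lemma~\ref{lem:ball}. This removes the $\log\log c$ from the exponent of \cite{AHKO26} and makes the space near-linear.

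\item \textbf{Tightness.} The term $m/t$ is necessary under the Orthogonal Vectors Hypothesis. If $u\ge1/(2c^2-1)$ or $c<\sqrt2$, then lowering $\lambda(\tau)$ for any one $\tau$ would beat the ANN trade-off \eqref{eq:rho} on its hard instances. The first case includes the space used by LSH. See Lemma~\ref{lem:tight}.
\end{enumerate}

For $c=2$, the exponent of the first term in the query time is as follows.
\begin{center}
\begin{tabular}{l|c|cccc}
 & space & $t=1$ & $t=n^{0.1}$ & $t=n^{0.2}$ & $t=n^{0.3}$\\\hline
\cite{APS20,AHM22} & $n^{5/4}$ & 0.250 & 0.250 & 0.250 & 0.250\\
Theorem~\ref{thm:main} & $n^{5/4}$ & 0.082 & 0.034 & 0.008 & 0\\
Theorem~\ref{thm:main} & $n^{8/7}$ & 0.143 & 0.067 & 0.023 & 0.003\\
Theorem~\ref{thm:main} & $n$ & 0.438 & 0.338 & 0.238 & 0.138
\end{tabular}
\end{center}
Whenever $\rho(u)>0$ and $0<\tau<1$, we have $\lambda(\tau)<(1-\tau)\rho(u)$. So the first term is polynomially smaller than $n^{\rho(u)}$, and even than $(n/t)^{\rho(u)}$, which are the bounds one might hope for by putting the best hashing into the earlier samplers.

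Our results are for Euclidean distance. They also cover Hamming distance, with $c^2$ replaced by $c$, while the earlier ones cover any metric that has an LSH. As in \cite{APS20}, our time bounds are in expectation.

\subsection{Data-structure: Sampling from a tree with crude counts}

Producing a single sample is easy. Keep each point with probability about $1/t$, and spend all the space on a fast search structure for the $n/t$ survivors. This does not give independent answers, since the same few survivors are found every time. It does give an estimate of $t$, as is standard in approximate counting \cite{AH08} and density estimation \cite{CKNS20}.

We use such subsamples only for navigation. All of $P$ is stored in one search tree, which a query does not have time to traverse. Each node has a fast search structure on a subsample of its own points, and it estimates how many neighbors lie below that node. The query descends at random, guided by these estimates, in the spirit of the reduction from sampling to counting of Jerrum, Valiant and Vazirani \cite{JVV86}. The estimates have large additive errors, and Huber's Bernoulli factory \cite{Hub16} lets us sample exactly in spite of them.

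The main obstacle is that points very close to $q$ appear in many branches and inflate the counts. This is also what makes range reporting with LSH expensive \cite{AAP17}. Say that a tree has type $(a,b)$ if a query reaches $n^a$ leaves and a point is stored in $n^b$ leaves. A close point is then seen at most $n^{\min(a,b)}$ times. The structures on the subsamples use filters of type $(\lambda,u+\tau)$. For $\lambda<u$, we build the main tree from these filters and from their \emph{mirror images}, of type $(u+\tau,\lambda)$. Both kinds eliminate far points at the same rate, and both create only $n^\lambda$ duplicates. The mirrored levels bring the space down to $n^{1+u}$, and with this mixture the subsamples in every level fit in the same space.

The search tree is a variant of those in \cite{AR15,ALRW17}, from which we take the filters and the removal of dense caps. We need bounds for each level and bounds on duplicates, so we analyze it in full.

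\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sampling} describes the sampling procedure for an abstract tree, and Section~\ref{sec:tree} constructs the search tree. Section~\ref{sec:fair} combines the two. Section~\ref{sec:tight} discusses tightness.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The constants $c>1$ and $u\ge0$ are fixed, $n$ is sufficiently large, and $P$ may be a multiset. We scale so that $r=1$. For a query $q$, let $N=N(q,1)$ and $N^+=N(q,c)$, so that $t=|N|$ and $m=|N^+|$. Set
\[
 K=\lceil\sqrt{\ln n}\,\rceil,\qquad z=n^{1/K},\qquad \Lambda=\lceil\ln^2n\rceil,\qquad
 \eps=(\ln n)^{-1/10},\qquad \eta=z^{-C},
\]
where $C$ is a large constant chosen in Lemma~\ref{lem:filter}. These values stay the same when we work with a subset of $P$.

We write $x\lesssim y$ for $x\le n^{o(1)}y$. All $o(1)$ terms depend only on $n$, $c$ and $u$. Note that $\Lambda=z^{o(1)}$, $z^{O(1)}\lesssim1$, and $(z^{o(1)})^K\lesssim1$. \emph{With high probability} means with probability $1-e^{-\Omega(\Lambda)}$, which survives a union bound over $n^{O(1)}$ events. We use the real RAM, with the floor function, uniform and Gaussian random numbers, and unit-cost evaluation of elementary functions and of bivariate Gaussian tails.

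\begin{definition}[Fair sampler]\label{def:fair}
A randomized data-structure is a \emph{fair sampler} for sets $S(q)\subseteq P$ if every query $q$ has an event $\Event_q$, determined by the preprocessing and holding with high probability, with the following property. For every outcome of the preprocessing in $\Event_q$, the query returns each point of $S(q)$ with probability exactly $1/|S(q)|$, or correctly reports that $S(q)$ is empty. Queries use fresh randomness and do not modify the data-structure. The \emph{expected query time} is taken over the preprocessing and the query, conditioned on $\Event_q$.
\end{definition}

In particular, conditioned on their events, any fixed sequence of queries to a fair sampler for $N(q,r)$ receives independent uniform answers.

\paragraph{The exponents.}
For $a,b\geq 0$, let
\[
 \psi(a,b)=\frac{\gamma^2(a+b)+2\gamma\sqrt{ab}}{1-\gamma^2},
 \qquad\text{so that}\qquad
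 a+\psi(a,b)=\frac{(\sqrt a+\gamma\sqrt b)^2}{1-\gamma^2}.
\]
The function $\psi$ is symmetric. By \eqref{eq:rho} and \eqref{eq:lambda}, for $a\ge0$ we have
\begin{equation}\label{eq:iff}
\begin{aligned}
 a\ge\lambda_1(\tau)&\iff\psi(a,u+\tau)\ge1-\tau-a,\\
 a\ge\rho(u)-\tau&\iff\psi(a+\tau,u)\ge1-\tau-a.
\end{aligned}
\end{equation}

\begin{observation}\label{obs:exp}
The function $\lambda$ is continuous and nonincreasing, and $\lambda(0)=\rho(u)$. If $\lambda_1(\tau)\le u$, then $\lambda(\tau)=\lambda_1(\tau)$; this holds for all $\tau$ when $u\ge1/(2c^2-1)$. If $u=0$, then $\lambda(\tau)=(\rho(0)-\tau)_+$.
\end{observation}
\begin{proof}
The first claim is clear. The pairs $(a,u+\tau)$ and $(a+\tau,u)$ have the same sum. Comparing their products gives $\psi(a,u+\tau)\le\psi(a+\tau,u)$ for $a\le u$, and the reverse inequality for $a\ge u$. Now apply \eqref{eq:iff}. Finally, $u\ge1/(2c^2-1)$ implies $\lambda_1(\tau)\le\rho(u)\le u$.
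\end{proof}

\paragraph{Bernoulli factory.}
We use the following case of \cite[Theorem 1]{Hub16}.

\begin{lemma}\label{lem:huber}
Let $y>1$ be known, and suppose we can flip a coin whose unknown probability of heads is $p\le1/(2y)$. Then one can generate a bit that is $1$ with probability exactly $yp$, using at most $19y$ flips in expectation and constant work per flip.
\end{lemma}

\section{Data-structure: Sampling from a tree}\label{sec:sampling}

\textbf{The problem.} We are given a rooted tree of height $H$. Each leaf $v$ has a possibly empty array $P_v$, in which a subset $S_v$ is marked. The marked sets are disjoint, and a mark can be tested in unit time. For an internal node $v$, let $S_v$ be the union of the marked sets below it. The task is to sample uniformly from $S=S_{\mathrm{root}}$.

Each node has a \emph{capacity} $\kappa_v>0$ with $\kappa_v\ge2|S_v|$, and siblings have equal capacities. Only the capacity of the root is known in advance. Given an internal node $v$ and its capacity, one can list its children and compute their capacity in time $c_v\ge1$.

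\subsection{Rescaling a trial}

A \emph{$\mu$-trial} for a set $S$ is a randomized procedure that returns each element of $S$ with probability exactly $\mu$, and otherwise fails.

\begin{lemma}\label{lem:rescale}
Let $y>0$ be known, with $y\mu|S|\le1/2$. Then a $y\mu$-trial for $S$ can be simulated by at most $20y$ independent $\mu$-trials in expectation.
\end{lemma}
\begin{proof}
If $y\le1$, run one trial with probability $y$, and otherwise fail. If $y>1$, view the success of a trial as a coin with $p=\mu|S|$, and apply Lemma~\ref{lem:huber}. If the resulting bit is $0$, fail. If it is $1$, run new trials until one succeeds, and return its element. This stage is reached with probability $yp$, and returns a uniform element of $S$ after $1/p$ trials in expectation. It therefore adds at most $y$ to the expected number of trials.
\end{proof}

\subsection{Uniform sampling via capacities}

\begin{lemma}\label{lem:sample}
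If $S\neq\emptyset$, then one can sample exactly uniformly from $S$ in expected time
\[
 O\biggl(\frac{20^H}{|S|}\Bigl[\ \sum_{v\text{ internal}}\kappa_vc_v+\sum_{v\text{ leaf}}\bigl(\kappa_v+|P_v|\bigr)\Bigr]\biggr).
\]
\end{lemma}
\begin{proof}
We define a $(1/\kappa_v)$-trial $\Draw(v)$ for $S_v$, by induction from the leaves. At a leaf with an empty array it fails. At any other leaf, picking a random entry and returning it if it is marked is a $(1/|P_v|)$-trial, which we rescale by $y=|P_v|/\kappa_v$. At a node with $k$ children of capacity $\kappa'$, calling $\Draw$ on a uniformly random child is a $1/(k\kappa')$-trial for $S_v$, which we rescale by $y=k\kappa'/\kappa_v$. In both cases Lemma~\ref{lem:rescale} applies, as $|S_v|/\kappa_v\le1/2$.

The number of trials is a stopping time. By Wald's identity, one call to $\Draw(v)$ calls each child at most $20\kappa'/\kappa_v$ times in expectation. These ratios telescope, so one call at the root calls $v$ at most $20^H\kappa_v/\kappa_{\mathrm{root}}$ times in expectation. Charge the constant overhead of a recursive call to the child. Then a call costs $O(c_v)$ at an internal node, and $O(1+|P_v|/\kappa_v)$ in expectation at a leaf.

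We repeat $\Draw(\mathrm{root})$ until it succeeds. The output is uniform, and there are $\kappa_{\mathrm{root}}/|S|$ repetitions in expectation. Another use of Wald's identity gives the bound.
\end{proof}

\section{A search tree with few duplicates}\label{sec:tree}

\subsection{Background on filters}

A \emph{filter} \cite{BDGL16,ALRW17} is a standard Gaussian vector $g\in\mathbb{R}^d$ with two thresholds $\alpha$ and $\beta$. A unit query vector $\hat q$ \emph{passes} it if $\ip g{\hat q}\ge\alpha$, and a unit data vector $\hat x$ passes it if $\ip g{\hat x}\ge\beta$. These events have probabilities $F(\alpha)$ and $F(\beta)$, where $F$ is the upper tail of the standard normal distribution. Let $G(\xi)$ be the probability that both pass when $\ip{\hat q}{\hat x}=\xi$. Put
\[
 \gamma_0=1-\frac{(1+\eps)(1+\eta)^2}{(c-\eta)^2}=\gamma-o(1),\qquad
 L(\xi)=\lceil\Lambda/G(\xi)\rceil,\qquad L=L(\gamma_0).
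\]
A \emph{type} is a pair $(a,b)\in[0,u+2]^2$.

\begin{lemma}\label{lem:filter}
If the constant $C$ is large enough, then every type $(a,b)$ has thresholds $\alpha,\beta$ for which $L=z^{O(1)}$ and the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $LF(\alpha)\le z^{a+o(1)}$ and $LF(\beta)\le z^{b+o(1)}$.
\item $L\cdot(G(\eps)+\eta)\le z^{-\psi(a,b)+o(1)}$.
\item $G$ is nondecreasing, and $G(\xi')\le2G(\xi)$ whenever $\xi\ge\gamma_0$ and $\xi'\le\xi+\sqrt\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta=\sqrt{2\ln z/(1-\gamma_0^2)}$, and take
\[
 \alpha=\zeta(\gamma_0\sqrt a+\sqrt b),\qquad\beta=\zeta(\sqrt a+\gamma_0\sqrt b).
\]
For $0\le x=O(\sqrt{\ln z})$, we have $F(x)=e^{-x^2/2}z^{o(1)}$. In particular, $F(\beta)=z^{-a-\psi(a,b)+o(1)}$.

Let $X,Z$ be independent standard normals, and let $Y=\gamma_0X+\sqrt{1-\gamma_0^2}\,Z$. If $X\ge\alpha$ and $Z\ge\sqrt{2a\ln z}$, then $Y\ge\beta$. Hence $G(\gamma_0)\ge F(\alpha)z^{-a-o(1)}$, and symmetrically $G(\gamma_0)\ge F(\beta)z^{-b-o(1)}$. This proves (i). It also gives $G(\gamma_0)\ge z^{-O(1)}$ and $L=z^{O(1)}$, with constants that do not depend on $C$. We can therefore choose $C$ so that $L\eta\le z^{-\psi(a,b)}$ and $\eta^{1/4}\le G(\gamma_0)$, for all types.

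If standard normals $X,Y$ have correlation $\eps$, then $\alpha X+\beta Y$ has variance at most $(1+\eps)(\alpha^2+\beta^2)$. So
\[
 G(\eps)\le\Pr\bigl[\alpha X+\beta Y\ge\alpha^2+\beta^2\bigr]
 \le\exp\Bigl(-\frac{\alpha^2+\beta^2}{2(1+\eps)}\Bigr)=F(\alpha)F(\beta)z^{o(1)}.
\]
Together with (i) and the choice of $C$, this proves (ii).

By Plackett's identity \cite{Pla54}, $G'(\xi)$ is the bivariate normal density with correlation $\xi$ at the point $(\alpha,\beta)$. Thus $0\le G'(\xi)\le1/(2\pi\sqrt{1-\xi^2})$. For $0\le\xi\le\xi'\le1$, integration gives $G(\xi')-G(\xi)\le\sqrt{\xi'-\xi}$. In the setting of (iii), this is at most $\eta^{1/4}\le G(\xi)$.
\end{proof}

\subsection{Decomposition into pieces}

Filters work well when most of the points are nearly orthogonal to the query. We arrange this by removing dense caps. Let $R_0=(c-1)/2$ and $\theta=\eps^2/2$. When a center $o$ is understood, write $\hat x=(x-o)/\|x-o\|$. The following two procedures partition a set into \emph{pieces}. Empty sets are ignored.

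\begin{description}
\item[$\Split(X,o,j)$.] The points of $X$ within distance $R_0$ of $o$ form a \emph{small piece} with center $o$. For each $R\in\{R_0+\eta,R_0+2\eta,\ldots\}$, call $\Peel(X_R,o,R,j)$, where $X_R=\{x\in X: R-\eta<\|x-o\|\le R\}$.

\item[$\Peel(X,o,R,j)$.] Look for $y\in X$ whose cap $Y=\{x\in X:\ip{\hat x}{\hat y}\ge\theta\}$ has at least $\theta\eta|X|$ points. If there is one, remove $Y$ from $X$, call $\Split(Y,o+\theta R\hat y,j+1)$, and repeat with the smaller $X$. What remains at the end is a \emph{spread piece} with center $o$ and radius $R$.
\end{description}
The \emph{generation} of a piece is the parameter $j$ of the call that formed it. We start these procedures in only two ways. An \emph{initial call} is $\Split(X,o,0)$, with $X$ within distance $4\Lambda$ of $o$. A \emph{refinement} of a spread piece is a call to $\Peel$ on a subset of the piece, with its center, radius and generation.

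\begin{lemma}\label{lem:pieces}
\begin{enumerate}[label=(\roman*),nosep]
\item For every spread piece $X$ and unit vector $e$, at most $\eta|X|$ points $x\in X$ have $\ip{\hat x}e\ge\eps$.
\item The pieces can be given weights in $[n^{-o(1)},1]$ so that an initial call produces total weight $\lesssim1$, and a refinement of a piece produces at most twice the weight of that piece.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose the set $Z$ of such points has more than $\eta|X|$ elements. The mean of $\hat x$ over $Z$ has norm at least $\eps$. So the mean of $\ip{\hat x}{\hat y}$ over $x,y\in Z$ is at least $\eps^2=2\theta$, and some fixed $y\in Z$ achieves at least this mean. At least $\theta|Z|$ points $x$ then have $\ip{\hat x}{\hat y}\ge\theta$, and $\Peel$ would not have stopped.

(ii) A point $x$ of a removed cap satisfies
\[
 \|x-o-\theta R\hat y\|\le\eta+R\|\hat x-\theta\hat y\|\le\eta+R\sqrt{1-\theta^2}.
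\]
As $R>R_0$ and $\eta=o(\theta^2)$, the radii in the next generation are at most $2\eta+R\sqrt{1-\theta^2}\le(1-\theta^2/4)R$. Radii in generation $0$ are $O(\Lambda)$. Hence no generation exceeds some $J=O(\eps^{-4}\log\Lambda)=o(K)$.

A call to $\Peel$ removes at most $1+(\ln n)/(\theta\eta)$ caps, and a call to $\Split$ forms $O(\Lambda/\eta)$ sets. Let $M=z^{O(1)}$ be the product of these bounds. Give a piece of generation $j$ the weight $(2M)^{-j}$, which is at least $z^{-O(J)}=n^{-o(1)}$. By downward induction on $j$, a call to $\Peel$ with parameter $j$ produces total weight at most
\[
 (2M)^{-j}+M\cdot2(2M)^{-j-1}=2(2M)^{-j}.
\]
An initial call thus produces weight at most $2M$.
\end{proof}

\subsection{The tree}\label{sec:thetree}

The tree is built for a set $X\subseteq P$ and a sequence of types $(a_1,b_1),\ldots,(a_k,b_k)$, with $0\le k\le K$. Below the root it has levels $0,\ldots,k$. Each non-root node $v$ is a piece, and $P_v$ denotes its set of points.

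\paragraph{Preprocessing.}
The root has $\Lambda$ independent hash functions, as in \cite{DIIM04}. Each has the form
\[
 x\mapsto\Bigl(\bigl\lfloor(\ip{g_i}x+y_i)/(2\Lambda)\bigr\rfloor\Bigr)_{i=1}^{\Lambda},
\]
with $g_i$ standard Gaussian and $y_i$ uniform in $[0,2\Lambda)$. Two points at distance at most $1$ disagree in a coordinate with probability at most $1/(2\Lambda)$, so they collide with probability at least $1/2$. Two points at distance more than $4\Lambda$ collide with probability at most $2^{-\Lambda}$. Redraw each function until all its buckets in $X$ have diameter at most $4\Lambda$. Points at distance at most $1$ still collide with probability at least $1/3$. Make an initial call on each bucket, centered at one of its points. The resulting pieces form level $0$.

A spread piece $v$ in level $\ell-1<k$ draws $L$ independent filters of type $(a_\ell,b_\ell)$. The \emph{bucket} of a filter consists of the points $x\in P_v$ for which $\hat x$ passes it. We refine $v$ on each bucket, and the resulting pieces are the children of $v$.

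Each piece is stored in an array, and each bucket has a dictionary mapping its points to their pieces. The size of the tree is $\lesssim1+\sum_v|P_v|$. A point lies in at most $\Lambda z^{O(K)}=n^{O(1)}$ nodes, so the construction takes polynomial time.

\paragraph{Query processing.}
Consider a piece $v$ with center $o$, and let $D=\|q-o\|$. A small piece is \emph{full} if $D\le1+R_0$, and is \emph{discarded} otherwise. A spread piece of radius $R$ is \emph{full} if $(1+\eps)(R^2+D^2)\le(c-\eta)^2$. If it is not full, then it is \emph{discarded} when $|R-D|>1+\eta$, and is \emph{open} otherwise. For an open piece, define
\[
 \xi_v=\frac{R^2+D^2-(1+\eta)^2}{2RD}.
\]

\begin{lemma}\label{lem:geometry}
A discarded piece has no point of $N$. At least half of the points of a full piece are in $N^+$. An open piece $v$ has $\xi_v\in[\gamma_0,1]$, and its points satisfy $\ip{\hat x}{\hat q}\ge\xi_v$ if $x\in N$, and $\ip{\hat x}{\hat q}\le\xi_v+\sqrt\eta$ if $x\notin N$.
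\end{lemma}
\begin{proof}
The claims about discarded pieces and small pieces follow from the triangle inequality and $1+2R_0=c$. In a spread piece, $\tilde x=o+R\hat x$ is within $\eta$ of $x$, and
\begin{equation}\label{eq:cos}
 \|\tilde x-q\|^2=R^2+D^2-2RD\ip{\hat x}{\hat q}.
\end{equation}
(If $D=0$, let $\hat q$ be any unit vector.) By Lemma~\ref{lem:pieces}(i) with $e=-\hat q$, this is at most $(1+\eps)(R^2+D^2)$ for all but an $\eta$ fraction of the points. This proves the claim about full pieces.

In an open piece, $2RD=R^2+D^2-(R-D)^2\ge c^2-1-o(1)$, so $\xi_v$ is well defined and positive. We have $\xi_v\le1$ since $|R-D|\le1+\eta$. Since $2RD\le R^2+D^2$ and the piece is not full, $\xi_v\ge1-(1+\eta)^2/(R^2+D^2)\ge\gamma_0$. If $x\in N$, then $\|\tilde x-q\|\le1+\eta$, and \eqref{eq:cos} gives $\ip{\hat x}{\hat q}\ge\xi_v$. If $x\notin N$, then $\|\tilde x-q\|\ge1-\eta$, and \eqref{eq:cos} gives $\ip{\hat x}{\hat q}\le\xi_v+4\eta/(2RD)\le\xi_v+\sqrt\eta$.
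\end{proof}

The query defines a subtree $T_q$. At the root it \emph{probes} its bucket under each hash function. At an open piece $v$ in a level less than $k$, it uses \emph{only the first $L(\xi_v)\le L$ filters}, and probes the buckets of those that $\hat q$ passes. The children of a node in $T_q$ are the pieces of its probed buckets that are not discarded. A piece in $T_q$ is \emph{terminal} if it is full or lies in level $k$, and terminal pieces have no children in $T_q$.

By Lemma~\ref{lem:pieces}(ii), a bucket has $n^{o(1)}$ pieces. So there is a fixed $\Delta=n^{o(1)}$, with $\Delta\ge20$, that bounds the number of children of every node in every such subtree. The children can be listed in time $n^{o(1)}$.

The \emph{route} of a point $x\in X\cap N$ starts at the root. At each node it takes the first probed bucket that contains $x$, and moves to the piece of that bucket that contains $x$. This piece is not discarded. The route \emph{succeeds} if it reaches a terminal piece. It can be computed in time $n^{o(1)}$.

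Let $V_\ell$ be the set of nodes of $T_q$ in level $\ell$, and put $A_\ell=\sum_{i\le\ell}a_i$ and $B_\ell=\sum_{i\le\ell}b_i$.

\begin{lemma}\label{lem:tree}
For every query $q$ and level $0\le\ell\le k$, the following hold.
\begin{enumerate}[label=(\Alph*),nosep]
\item The pieces in level $\ell$ of the whole tree have expected total size $\lesssim|X|z^{B_\ell}$.
\item $\E|V_\ell|\lesssim z^{A_\ell}$.
\item $\E\sum_{v\in V_\ell}|P_v|\lesssim|X|z^{-\sum_{i\le\ell}\psi(a_i,b_i)}$.
\item A point $x\in X$ lies in $\lesssim z^{\sum_{i\le\ell}\min(a_i,b_i)}$ pieces of $V_\ell$ in expectation. If $x\notin N$, this expectation is $\lesssim1$.
\item With high probability, the routes of all the points of $X\cap N$ succeed.
\end{enumerate}
\end{lemma}
\begin{proof}
A point lies in $\Lambda$ pieces of level $0$, and $V_0$ has total weight $\lesssim1$. Now condition on the pieces in the levels up to $\ell-1$. Let $v$ be a spread piece in level $\ell-1$, and let $(a,b)=(a_\ell,b_\ell)$. The filters of $v$ are fresh. We bound the expected growth of each quantity from $v$ to its children, using Lemma~\ref{lem:filter}. Multiplying over the levels then proves (A)--(D), as $(z^{o(1)})^K\lesssim1$.

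(A) A point of $P_v$ lies in $LF(\beta)\le z^{b+o(1)}$ buckets in expectation, and in one piece of each. For the remaining parts, let $v$ be an open piece of $T_q$.

(B) At most $LF(\alpha)$ buckets are probed in expectation. By Lemma~\ref{lem:pieces}(ii), the expected weight of the children of $v$ in $T_q$ is at most $z^{a+o(1)}$ times the weight of $v$. So $V_\ell$ has expected weight $\lesssim z^{A_\ell}$, and each of its pieces has weight at least $n^{-o(1)}$.

(C) A point $x\in P_v$ lies in $L(\xi_v)G(\ip{\hat x}{\hat q})$ probed buckets in expectation. By Lemma~\ref{lem:pieces}(i), the sum of this over $P_v$ is at most $|P_v|\,L\cdot(G(\eps)+\eta)\le|P_v|z^{-\psi(a,b)+o(1)}$.

(D) For a single point, the same expectation is at most $L\min(F(\alpha),F(\beta))\le z^{\min(a,b)+o(1)}$. If $x\notin N$, then by Lemmas~\ref{lem:geometry} and~\ref{lem:filter}(iii) it is at most $2L(\xi_v)G(\xi_v)\le4\Lambda=z^{o(1)}$.

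(E) A route stops at the root with probability at most $(2/3)^\Lambda$. By Lemma~\ref{lem:geometry}, once it is at a non-terminal piece $v$, it stops there with probability at most $(1-G(\xi_v))^{L(\xi_v)}\le e^{-\Lambda}$. Take a union bound over the levels and the points.
\end{proof}

\subsection{Approximate counting}

\begin{lemma}\label{lem:count}
Let $X\subseteq P$, let $0\le k\le K$, let $(a,b)$ be a type, and let $f\ge n^{-O(1)}$. There is a data-structure of expected size $\lesssim1+|X|z^{kb}/f$, called a \emph{counter} of depth $k$, type $(a,b)$ and floor $f$, with the following property. Given a query $q$ and a \emph{resolution} $h\ge f$, it deterministically computes a number $\hat t>0$. With high probability over its construction,
\begin{equation}\label{eq:count}
 |X\cap N|\le\hat t\le3|X\cap N|+2h.
\end{equation}
The expected query time is
\[
 \lesssim\frac1h\Bigl(z^{ka}\bigl(h+|X\cap N|\bigr)+|X\cap N^+|+|X|z^{-k\psi(a,b)}\Bigr).
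\]
For $h=1$ it also lists $X\cap N$, with high probability.
\end{lemma}
\begin{proof}
For each $h'\in\{f,2f,4f,\ldots\}$ with $h'\le n$, keep each point of $X$ independently with probability $p=\min(1,\Lambda/h')$. Build a tree on this sample, using the type $(a,b)$ repeated $k$ times. The size bound follows from Lemma~\ref{lem:tree}(A).

If $h>n$, return $n$. Otherwise take $h'\in(h/2,h]$, traverse $T_q$ in its tree, and scan the terminal pieces. Let $Y$ be the number of distinct points of $N$ found, and return $\hat t=2Y/p+h'$. By Lemma~\ref{lem:tree}(E), with high probability all the sampled points of $N$ are found. By the Chernoff bound, with high probability $Y/p$ then differs from $|X\cap N|$ by at most $(|X\cap N|+h')/2$. This gives \eqref{eq:count}. If $h=1$, then $p=1$.

The traversal visits $\lesssim z^{ka}$ nodes in expectation, by (B). The pieces of $V_k$ have expected total size $\lesssim p|X|z^{-k\psi(a,b)}$, by (C). At least half of each full piece is in $N^+$. So by (D), the full pieces of $T_q$ have expected total size $\lesssim p\,(z^{ka}|X\cap N|+|X\cap N^+|)$. Finally, $p\le2\Lambda/h$.
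\end{proof}

\section{Finding a fair near neighbor}\label{sec:fair}

\subsection{Approximate neighborhood}

As a warm-up, we combine the tree with sampling from a union of sets, following \cite{HM19}. The rejection rule is a variant of the one of Karp, Luby and Madras \cite{KLM89}.

\begin{lemma}\label{lem:approx}
There is a fair sampler for sets $S(q)$ with $N(q,r)\subseteq S(q)\subseteq N(q,cr)$, with space $n^{1+u+o(1)}$ and expected query time $n^{\rho(u)+o(1)}$. The set $S(q)$ is determined by $q$ and the preprocessing.
\end{lemma}
\begin{proof}
Build the tree for $P$ with the type $(\rho(u),u)$ repeated $K$ times. Its expected size is $\lesssim n^{1+u}$. Here and below, we rebuild a data-structure if it exceeds twice the bound on its expected size. This at most doubles all failure probabilities and expected costs.

Let $S=S(q)$ consist of the points of $N^+$ in terminal pieces of $T_q$. With high probability, $N\subseteq S$. List the terminal pieces, and replace each one that is not full by a copy of its intersection with $N^+$. By Lemma~\ref{lem:tree}(B,C) and \eqref{eq:iff}, this takes expected time $\lesssim n^{\rho(u)}$. We now have $g$ sets, each with at least half of its points in $S$. Their total size is $I\le2g|S|$. If $I=0$, report that $S$ is empty.

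In each round, pick one of the $I$ pairs (set, point $x$ of that set) uniformly. Reject if $x\notin N^+$. Otherwise, examine the sets in a uniformly random order until one contains $x$, and output $x$ if it is the set that was picked.

A point of $S$ that lies in $j$ sets is picked with probability $j/I$. It is then output with probability $1/j$, after $(g+1)/(j+1)$ examinations in expectation. So the output is uniform, there are $I/|S|\le2g$ rounds in expectation, and a round makes at most $(g+1)|S|/I$ examinations in expectation. By Wald's identity, the rounds take expected time $\lesssim g$, and $\E g\lesssim n^{\rho(u)}$.
\end{proof}

\subsection{Exact neighborhood}

\paragraph{Preprocessing.}
We build a separate structure for each \emph{guess} $s\in\{1,2,4,\ldots\}$ of $t$, with $s\le n$. Fix $s$, and write
\[
 s=n^\tau,\qquad\lambda=\lambda(\tau),\qquad w=u+\tau,\qquad\psi^*=1-\tau-\lambda.
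\]
By \eqref{eq:iff}, both $\psi(\lambda,w)$ and $\psi(\lambda+\tau,u)$ are at least $\psi^*$.

\begin{lemma}\label{lem:schedule}
There are types $(a_1,b_1),\ldots,(a_K,b_K)$ such that $B_K\le Ku$ and, for every $i$,
\[
 a_i+b_i=\lambda+w,\qquad\min(a_i,b_i)\le\lambda,\qquad\psi(a_i,b_i)\ge\psi^*.
\]
\end{lemma}
\begin{proof}
If $\lambda\ge u$, use $(\lambda+\tau,u)$ for all $i$. Otherwise $w-\lambda>\tau$, and $j=\lceil K\tau/(w-\lambda)\rceil$ is at most $K$. Use the mirrored type $(w,\lambda)$ for $i\le j$, and $(\lambda,w)$ for $i>j$. Then $B_K=Kw-j(w-\lambda)\le Ku$, and the last condition holds because $\psi$ is symmetric.
\end{proof}

The structure for the guess $s$ has three parts, each built with fresh randomness.
\begin{enumerate}[label=(\alph*),nosep]
\item A \emph{global counter} for $P$, of depth $K$, type $(\lambda,w)$ and floor $s$.
\item The \emph{main tree}, which is the tree of Section~\ref{sec:thetree} for $P$ and the types of Lemma~\ref{lem:schedule}.
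\item For each piece $v$ in level $\ell$ of the main tree, a \emph{local counter} for $P_v$, of depth $K-\ell$, type $(\lambda,w)$ and floor
\[
 s_\ell=s\,z^{\ell\lambda-A_\ell}.
\]
\end{enumerate}

\begin{lemma}\label{lem:space}
The structure for one guess has expected size $\lesssim n^{1+u}$.
\end{lemma}
\begin{proof}
The global counter has expected size $\lesssim nz^{Kw}/s=n^{1+u}$. The main tree has expected size $\lesssim nz^{B_K}\le n^{1+u}$, which also covers the additive $1$ in the size of each local counter. Since $A_\ell+B_\ell=\ell(\lambda+w)$, the remaining expected size of the local counters in level $\ell$ is
\[
 \lesssim nz^{B_\ell}\cdot\frac{z^{(K-\ell)w}}{s_\ell}
 =\frac ns\,z^{A_\ell+B_\ell-\ell\lambda+(K-\ell)w}=\frac ns\,z^{Kw}=n^{1+u}.\qedhere
\]
\end{proof}

\paragraph{Query processing.}
The \emph{first stage} goes over the guesses in decreasing order. For a guess $s>1$, it queries the global counter with resolution $s$, and \emph{accepts} $s$ if $\hat t>5s$. If it reaches $s=1$, then the global counter lists $N$, and we answer from this list.

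Suppose the global counters satisfy \eqref{eq:count}. A rejected guess has $t\le5s$, and the first guess has $t\le2s$. So every guess that is tried has $t\le10s$, and an accepted guess has
\begin{equation}\label{eq:guess}
 s<t\le10s.
\end{equation}

The \emph{second stage} applies Lemma~\ref{lem:sample} to the subtree $T_q$ of the main tree of the accepted guess. In a terminal piece $v$, a point is marked if it is in $N$ and its route ends at $v$. Any other childless node is a leaf with an empty array. The root and the nodes of $V_0$ have capacity $20s$. An internal node $v\in V_\ell$ queries its local counter with resolution
\[
 h_v=\max\{s_\ell,\ \kappa_v/\Delta\},
\]
and gives its children the capacity $2\hat t_v$, where $\hat t_v$ is the answer. All the capacities are determined by $q$ and the preprocessing, but they are computed only when $\Draw$ needs them.

Let $\Event_q$ be the event that the following hold: the global counters answer correctly, including the list for $s=1$; and, for each guess satisfying \eqref{eq:guess}, all the routes in the main tree succeed and all the answers $\hat t_v$ in $T_q$ satisfy \eqref{eq:count}. The resolution $h_v$ depends only on the main tree and on the counters of the proper ancestors of $v$. So Lemma~\ref{lem:count} applies to the counter of $v$ with this resolution. By a union bound, $\Event_q$ holds with high probability.

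\begin{lemma}\label{lem:second}
Let $s$ satisfy \eqref{eq:guess}. On $\Event_q$, the second stage for $s$ returns an exactly uniform point of $N$. Its expected running time, conditioned on $\Event_q$, is $\lesssim n^\lambda+m/t$.
\end{lemma}
\begin{proof}
Write $t_v=|P_v\cap N|$ and $m_v=|P_v\cap N^+|$. On $\Event_q$, the marked sets partition $N$. The capacities are valid, since $20s\ge2t$, and since a child $v'$ of a piece $v$ has $\kappa_{v'}=2\hat t_v\ge2t_v\ge2|S_{v'}|$. By Lemma~\ref{lem:sample}, the output is uniform.

For the running time, Lemmas~\ref{lem:tree} and~\ref{lem:schedule} and $t\le10s$ give, for every level $\ell$,
\begin{equation}\label{eq:levels}
\begin{aligned}
 s_\ell\,\E|V_\ell|&\lesssim sz^{\ell\lambda},&\qquad
 \E\sum_{v\in V_\ell}t_v&\lesssim sz^{\ell\lambda},\\
 \E\sum_{v\in V_\ell}m_v&\lesssim sz^{\ell\lambda}+m,&
 \E\sum_{v\in V_\ell}|P_v|&\lesssim nz^{-\ell\psi^*}.
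\end{aligned}
\end{equation}

We next bound the resolutions by quantities that depend only on the main tree. Let $\bar h_v=s$ for $v\in V_0$. For a child $v'$ of $v\in V_\ell$, let
\[
 \bar h_{v'}=s_{\ell+1}+(6t_v+4\bar h_v)/\Delta.
\]
If the counters of the proper ancestors of $v\in V_\ell$ answer correctly, then $\max\{s_\ell,\kappa_v/\Delta\}\le\bar h_v$, by induction and \eqref{eq:count}. As a node has at most $\Delta$ children,
\[
 \sum_{v\in V_{\ell+1}}\bar h_v\le s_{\ell+1}|V_{\ell+1}|+6\sum_{v\in V_\ell}t_v+4\sum_{v\in V_\ell}\bar h_v.
\]
Unrolling this, and using \eqref{eq:levels} and $4^K\lesssim1$, we get
\begin{equation}\label{eq:hbar}
 \E\sum_{v\in V_\ell}\bar h_v\lesssim sz^{\ell\lambda}.
\end{equation}

Let $W_v$ be the term of $v\in V_\ell$ inside the brackets of Lemma~\ref{lem:sample}. We claim that
\begin{equation}\label{eq:node}
 \E\bigl[W_v\mathbf 1_{\Event_q}\bigm|\text{main tree}\bigr]
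 \lesssim z^{(K-\ell)\lambda}(\bar h_v+t_v)+m_v+|P_v|z^{-(K-\ell)\psi^*}.
\end{equation}
To prove it, condition also on the counters of the proper ancestors of $v$. If one of them errs, then $\mathbf 1_{\Event_q}=0$. Otherwise $\kappa_v\le\Delta\bar h_v$, and there are two cases.
\begin{itemize}
\item If $v$ is internal, then $W_v=\kappa_vc_v\le\Delta h_vc_v$, where $c_v$ is $n^{o(1)}$ plus the time of the local counter. That counter is independent of what we conditioned on. Lemma~\ref{lem:count} gives \eqref{eq:node}, since $h_v\le\bar h_v$ and $\psi(\lambda,w)\ge\psi^*$.
\item If $v$ is a leaf, then the first term of \eqref{eq:node} covers $\kappa_v$. If its array is not empty, then either $v$ is full and $|P_v|\le2m_v$, or $\ell=K$ and the last term equals $|P_v|$.
\end{itemize}

Now sum \eqref{eq:node} over $V_\ell$ and take expectations. By \eqref{eq:levels} and \eqref{eq:hbar}, the result is
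\[
 \lesssim sz^{K\lambda}+m+nz^{-K\psi^*}=2sn^\lambda+m.
\]
There are $K+1$ levels, and the root contributes $\lesssim s$. Testing a mark takes time $n^{o(1)}$, and $20^{K+1}\lesssim1$. Since $t>s$, Lemma~\ref{lem:sample} gives expected time $\lesssim(sn^\lambda+m)/t\le n^\lambda+m/t$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $c>1$ and $u\ge0$. Given $n$ points in $\mathbb{R}^d$ and a radius $r$, one can build, in expected polynomial time, a fair sampler for $N(q,r)$ that uses space $dn^{1+u+o(1)}$. Its expected query time is
\[
 d\,n^{o(1)}\Bigl(n^{\lambda(\log_n\bar t\,)}+\frac{|N(q,cr)|}{\bar t}\Bigr),
 \qquad\text{where }\bar t=\max\{1,|N(q,r)|\},
\]
and $\lambda$ is defined in \eqref{eq:lambda}.
\end{theorem}
\begin{proof}
There are $O(\log n)$ guesses, so the space bound follows from Lemma~\ref{lem:space} and rebuilding. On $\Event_q$, the query either lists $N$ or accepts a guess satisfying \eqref{eq:guess}. In the latter case the answer is uniform by Lemma~\ref{lem:second}.

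On $\Event_q$, only guesses $s\ge\bar t/10$ are tried. By Lemma~\ref{lem:count}, the global counter of such a guess takes expected time
\begin{equation}\label{eq:first}
 \lesssim\frac{n^{\lambda(\log_ns)}(s+t)+m+n^{1-\psi^*}}s\lesssim n^{\lambda(\log_ns)}+\frac ms.
\end{equation}
By Lemma~\ref{lem:second}, the same bound holds for the second stage of each guess satisfying \eqref{eq:guess}. Sum over the guesses. Since $\lambda$ is nonincreasing and uniformly continuous, $s\ge\bar t/10$ implies $\lambda(\log_ns)\le\lambda(\log_n\bar t\,)+o(1)$.
\end{proof}

\begin{remark}
The conditioning on $\Event_q$ can be removed from the time bound. The event can be tested by brute force in polynomial time. Once a query has run for that long, pause it and perform the test. Resume if $\Event_q$ holds, and otherwise answer by scanning $P$. On $\Event_q$, this leaves the output unchanged and at most doubles the time.
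\end{remark}

\subsection{Exact ball, approximate radius}

The set in Lemma~\ref{lem:approx} may contain one point and omit a closer one. Following \cite{AHKO26}, we avoid this by trying several concentric balls. Their radii grow by a fixed ratio in \cite{AHKO26}. Since our sampler is faster on heavier balls, we can let the ratio shrink.

\begin{lemma}\label{lem:ball}
Let $\delta\in(0,1)$ be a constant with $\delta\ge3/(4\ln c)$, or with $\delta\ge\max\{1/2,(2c^2-1)/c^4\}$. There is a fair sampler for $N(q,r')$, where $r'\in[r,cr]$ is determined by $q$ and the preprocessing, with space $n^{1+o(1)}$ and expected query time $n^{\delta+o(1)}$.
\end{lemma}
\begin{proof}
For $x\in(0,1)$, let $\chi(x)=(1-\sqrt{1-x})^{-1/2}$. This is the approximation factor for which $\rho(0)=x$. Let $k$ be the largest integer with $k\delta<1$. Put $r_0=r$ and $r_i=\chi(i\delta)\,r_{i-1}$ for $1\le i\le k$. As $\ln\chi$ is positive and decreasing,
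\[
 \ln\frac{r_k}r\le\frac1\delta\int_0^1\ln\chi(x)\,dx=\frac1\delta\int_0^1y\ln\frac1{1-y}\,dy=\frac3{4\delta}.
\]
So $r_k\le cr$ under the first hypothesis. Under the second, $k=1$ and $\chi(\delta)\le c$, so again $r_k\le cr$.

Let $t_i=|N(q,r_i)|$. For $0\le i<k$, build the structure of Theorem~\ref{thm:main} with $u=0$, radius $r_i$ and approximation factor $r_{i+1}/r_i$. By \eqref{eq:first}, Lemma~\ref{lem:second} and Observation~\ref{obs:exp}, a guess $s$ tried in this structure costs $\lesssim1+(n^{(i+1)\delta}+t_{i+1})/s$ in expectation. Also store a random sample of $P$ of rate $\Lambda/n^{k\delta}$. Its expected size is $\lesssim n^\delta$.

A query first scans this sample, to get an estimate $\hat t$ of $t_k$ with resolution $n^{k\delta}$ as in Lemma~\ref{lem:count}. If $\hat t>5n^{k\delta}$, then $t_k>n^{k\delta}\ge n^{1-\delta}$. In this case, draw uniform points of $P$ until one is in $N(q,r_k)$.

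Otherwise, go over $i=k-1,\ldots,0$, maintaining the invariant $t_{i+1}\le10n^{(i+1)\delta}$. Run the query in the $i$th structure, but try only guesses $s\ge n^{i\delta}$. Each costs $\lesssim n^\delta$. If one is accepted, the second stage returns a uniform point of $N(q,r_i)$. If all are rejected, then $t_i\le10n^{i\delta}$, and we move on. For $i=0$ the query runs to completion. The final index depends only on the counters, and so it is determined by $q$ and the preprocessing.
\end{proof}

\section{Tightness}\label{sec:tight}

Fix constants $0\le\tau<1$ and $0\le\delta\le1-\tau$, and let $d=n^{o(1)}$. A \emph{$(\tau,\delta)$-query} is one with $t\ge n^\tau$ and $m=O(n^{\tau+\delta})$. Theorem~\ref{thm:main} answers such queries with exponent $\max\{\lambda(\tau),\delta\}$.

In a \emph{planted instance} of ANN, the points and the query lie on a sphere of radius $(1+o(1))cr/\sqrt2$ about the origin. One point is within distance $r$ of the query, and all the others are farther than $cr$. Random points on a sphere of dimension $\omega(\log n)$, with one planted neighbor, have this form. They are the standard hard case for the trade-off \eqref{eq:rho} \cite{ALRW17}.

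\begin{lemma}\label{lem:tight}
Suppose a fair sampler with polynomial preprocessing time and space $n^{1+u+o(1)}$ answers all $(\tau,\delta)$-queries in expected time $n^{\mu+o(1)}$, where $\mu\ge0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\mu<\lambda_1(\tau)$, or if $c<\sqrt2$ and $\mu<\rho(u)-\tau$, then for some $u'\ge0$, planted instances can be solved with space exponent $1+u'$ and query exponent smaller than $\rho(u')$.
\item If $\mu<\delta$, then the randomized Orthogonal Vectors Hypothesis is false.
\end{enumerate}
\end{lemma}
\begin{proof}
We ignore rounding. (i) Take a planted instance with $n^{1-\tau}$ points, and replace each point by $n^\tau$ copies. Its query has $t=m=n^\tau$, and one sample reveals the planted point. In terms of the size of the instance, we have $u'=(u+\tau)/(1-\tau)$, and the query exponent is $\mu/(1-\tau)$. The first claim follows, as $\lambda_1(\tau)=(1-\tau)\rho(u')$.

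If $c<\sqrt2$, then the origin is within distance $r$ of the query. Add $n^\tau$ copies of the origin to a planted instance with $n-n^\tau$ points. Now $t=m=n^\tau+1$, and $O(n^\tau)$ independent samples reveal the planted point with constant probability. This gives $u'=u$ and query exponent $\mu+\tau$.

(ii) Take any set of $n^\delta$ points, replace each by $n^\tau$ copies, and pad with distant points. Every query that has an $r$-near point is a $(\tau,\delta)$-query. Running the sampler with a time limit of $n^{\mu+o(1)}$, and checking its answer, decides with bounded error whether such a point exists. This is exact near neighbor search with polynomial preprocessing and strongly sublinear query time, which the hypothesis rules out; see \cite[Section 2.2]{Bri21}.
\end{proof}

By Observation~\ref{obs:exp}, these reductions match Theorem~\ref{thm:main} for all $\tau$ and $\delta$ when $u\ge1/(2c^2-1)$ or $c<\sqrt2$. Part (i) is not an unconditional lower bound. The trade-off \eqref{eq:rho} is proved optimal only in restricted models, and McCauley \cite{McC24} improved its near-linear space end using function inversion. We leave open whether the term $\rho(u)-\tau$ is needed when $c\ge\sqrt2$.

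\end{document}
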